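# A SHORT PROOF OF FABIAN'S THEOREM ON POLYNOMIAL REGRESSION WITH THE SUPREMUM NORM ERROR

Claude

*Autonomous unpublished manuscript*

A regression function on $[0,1]$, analytic or with a bounded $r$th derivative, is estimated by interpolating independent normal estimates of its values at $k\to\infty$ expanded Chebyshev points. Fabian (1988) found the exact asymptotic behavior of a bound for the supremum norm error, and the orders $k$ that minimize the bound. An elementary proof of this result is given, with the same assumptions and constants. One inequality establishes the optimality for both classes of functions.

**1. Introduction.** Suppose $n$ observations of a function $f$ are divided equally among $k$ expanded Chebyshev points, and $Y_n$ is the polynomial through the $k$ averages. Its error satisfies

$$\|Y_n-f\|\le C(n,k)=(1+\Lambda_k)D_k+\Lambda_kZ_n .$$

Here $\Lambda_k$ is the Lebesgue constant, $D_k$ is an explicit bound for the error of best approximation, and $Z_n$ is the largest error of the averages. For independent normal errors and $k\to\infty$, Fabian [(1988), Theorems 3.6 and 3.7] determined the asymptotically smallest $C(n,k)$ and orders that attain it. We regard this pair of statements as the main theorem of his paper and prove it in full.

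The original proof is the only one known to us. It imports Brutman's (1978) two-sided estimate of $\Lambda_k$ and the joint limit law of the two extremes of a normal sample. It then treats the two classes separately, splitting each competing sequence of orders into subsequences according to size.

The proof below needs neither imported theorem and no subsequences. Up to asymptotic equivalence, $C(n,k)$ is a sum $u+v$ with $u$ decreasing in $k$. If $w\le u+v$ is increasing, then for any $k$ and $m$,

$$u(k)+v(k)\ge\min\{u(m),w(m)\}.$$

Thus an evaluation at a single point $m$ disposes of all competing orders. For analytic functions we take $w=v$. For functions with a bounded $r$th derivative, $w$ is a multiple of the weighted geometric mean of $u$ and $v$ in which the powers of $k$ cancel. This mean also yields the optimal constant and the optimal order.

The estimate, the bound $C(n,k)$ and the plan of replacing its terms by asymptotic equivalents are Fabian's. Only the leading terms of $\Lambda_k$ and $Z_n$ are needed, and we derive them directly by classical methods. For $\Lambda_k$ we use the modified Dirichlet kernel [see Zygmund (1959), Chapter X]. Yang [(2026), Appendix A and Lemma 6.1] estimates sums of this kernel in essentially the same way for Chebyshev–Lobatto points, and Smith (2006) surveys earlier work on Lebesgue constants. The leading term of $Z_n$ expresses the relative stability of normal maxima [Gnedenko (1943)].

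The paper is arranged as follows.

Section 2 describes the error bound and evaluates $\Lambda_k$.

Section 3 proves the main theorem, as Theorems 3.4 and 3.5.

Sections 4 and 5 are supplements. The first recovers Fabian's bound for piecewise polynomials. The second finds, under the same normal model, the actual error for analytic $f$ and Fabian's choice of $k$. It is smaller than the bound by a factor asymptotic to $\Lambda_k$. Fabian's adaptive estimate and numerical results are not considered.

**2. Interpolation at the expanded Chebyshev points.**

2.1. *Notation.* We write $\|\ \|$ for the supremum norm on $[0,1]$. A polynomial has order $k$ if its degree is less than $k$, and $d_k(f)$ is the distance from $f$ to these polynomials. For $k\ge2$ set

$$\theta_j=\frac{(2j-1)\pi}{2k}\quad(j=1,\dots,k),\qquad x(\theta)=\frac12\left(1+\frac{\cos\theta}{\cos\theta_1}\right).$$

The function $x$ maps $[\theta_1,\theta_k]$ onto $[0,1]$, and the $x_j=x(\theta_j)$ are the expanded Chebyshev points. Let $f_k$ be the polynomial of order $k$ that agrees with $f$ at these points. Let $l_j(\theta)$ be the value of the $j$th Lagrange polynomial at $x(\theta)$, and set

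$$\Lambda_k=\max_{\theta_1\le\theta\le\theta_k}\sum_{j=1}^k|l_j(\theta)| .$$

Fix $M>0$. For $R>1$, the class $A(R,M)$ consists of the real functions on $[0,1]$ that extend analytically, with modulus at most $M$, to the interior of the ellipse with foci $0,1$ and sum of axes $R$. For an integer $r\ge1$, the class $B^{(r)}(M)$ consists of those with $f^{(r-1)}$ absolutely continuous and $|f^{(r)}|\le M$ almost everywhere. For the two classes, respectively, set

$$D_k=\sqrt{2\pi}\,M\,\frac{R^{1-k}}{R-1},\qquad D_k=\left(\frac\pi4\right)^rM\,\frac{(k-r)!}{k!}\quad(k>r).\tag{2.1.1}$$

2.2. *The error bound.* Let $Y$ interpolate the values $f(x_j)+\varepsilon_j$, and let $Z=\max_j|\varepsilon_j|$. If $g$ has order $k$, then $Y-g$ interpolates values bounded by $\|f-g\|+Z$, so that $\|Y-g\|\le\Lambda_k(\|f-g\|+Z)$. Hence

$$\|Y-f\|\le(1+\Lambda_k)d_k(f)+\Lambda_kZ.\tag{2.2.1}$$

In both classes $d_k(f)\le D_k$, by two textbook theorems rescaled to $[0,1]$. Bernstein's theorem states that $d_k(f)\le2MR^{1-k}/(R-1)$ for $f$ in $A(R,M)$ [Trefethen (2013), Theorem 8.2]. Jackson's theorem states that $d_k(f)\le(\pi/4)^r\|f^{(r)}\|(k-r)!/k!$ if $k>r$ and $f^{(r)}$ is continuous [Cheney (1982), Section 4.6, Theorem V]. To drop the continuity, apply it to $h^{-1}\int_0^hf((1-h)x+y)\,dy$ and let $h\to0$.

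These two theorems serve only to show that $C(n,k)$ bounds the error. The proofs in Section 3 do not use them.

2.3 LEMMA. $\Lambda_k=(2/\pi)\log k+O(1)$.

PROOF. Consider the even, $2\pi$-periodic function

$$K(t)=\frac1{2k}\left(1+2\sum_{m=1}^{k-1}\cos mt+\cos kt\right)=\frac{\sin kt\,\cot(t/2)}{2k}.$$

The two expressions show that $K(0)=1$, that $K$ vanishes at the other multiples of $\pi/k$ in $(-2\pi,2\pi)$, and that

$$|K(t)|\le\min\{1,\ 1/(k|t|)\}\qquad\text{for }|t|\le\pi.\tag{2.3.1}$$

We have

$$l_j(\theta)=K(\theta-\theta_j)+K(\theta+\theta_j)=\frac1k\left(1+2\sum_{m=1}^{k-1}\cos m\theta_j\cos m\theta\right).\tag{2.3.2}$$

The second equality holds because $\cos k\theta_j=0$. The first follows, since the function so obtained is a polynomial of order $k$ in $\cos\theta$, equal to $1$ at $\theta_j$ and to $0$ at the other $\theta_i$.

Modulo $2\pi$, the $2k$ points $\theta\pm\theta_j$ are equally spaced, one in each interval $[i\pi/k,(i+1)\pi/k)$, $-k\le i<k$. By (2.3.1),

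$$\Lambda_k\le2+\frac2\pi\sum_{i=1}^{k-1}\frac1i=\frac2\pi\log k+O(1).$$

For the reverse inequality take $\theta=q\pi/k$ with $q=\lfloor k/2\rfloor$; this point is in $[\theta_1,\theta_k]$. The points $\theta+\theta_j$ lie in $[\pi/3,3\pi/2]$, where $K=O(1/k)$. The points $\theta-\theta_j$ include $\pm\theta_1,\dots,\pm\theta_q$. Since $\cot y-1/y$ is bounded on $(0,\pi/2]$,

$$\Lambda_k\ge\frac1k\sum_{i=1}^q\cot\frac{\theta_i}2-O(1)=\frac4\pi\sum_{i=1}^q\frac1{2i-1}+O(1)=\frac2\pi\log k+O(1).\qquad\square$$

**3. Polynomial estimates, the optimal order.** The assumptions and the notion of optimality are those of Fabian (1988), Section 3.

3.1 ASSUMPTION. The orders $k=k_n$ are integers tending to infinity, and $\varepsilon_{n1},\dots,\varepsilon_{nk}$ are independent normal variables with mean $0$ and variance $k/n$. The estimate $Y_n$ interpolates the values $f(x_j)+\varepsilon_{nj}$. We set $Z_n=\max_j|\varepsilon_{nj}|$ and

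$$C(n,k)=(1+\Lambda_k)D_k+\Lambda_kZ_n .$$

3.2. *Notation.* The relation $X_n\sim X_n'$ means that $X_n/X_n'\to1$ in probability. The relation $X_n\lesssim X_n'$ means that $X_n+\delta_n\sim X_n'$ for some positive numbers $\delta_n$. A sequence $\langle k_n^*\rangle$ is *optimal* if $C(n,k_n^*)\lesssim C(n,k_n)$ for every $\langle k_n\rangle$ allowed by Assumption 3.1.

Write $L=\log n$. For $A(R,M)$, let $D(t)$ be the first expression in (2.1.1) with $t$ in place of $k$. For $B^{(r)}(M)$, let $D(t)=bt^{-r}$ with $b=(\pi/4)^rM$. For real $t>1$ set

$$u(t)=\frac2\pi(\log t)D(t),\qquad v_n(t)=\frac2\pi(\log t)\sqrt{\frac{2t\log t}{n}} .$$

In both cases $D_k\sim D(k)$, and $u$ is decreasing for large $t$.

3.3 LEMMA. *Under Assumption* 3.1:

(i) $C(n,k_n)\sim u(k_n)+v_n(k_n)$.

(ii) *Suppose $C(n,k_n^*)\sim c_n$ for positive numbers $c_n$. Suppose there are increasing functions $w_n\le u+v_n$ and real numbers $m_n\to\infty$ such that $w_n(m_n)\sim c_n$ and, eventually, $u(m_n)\ge c_n$. Then $\langle k_n^*\rangle$ is optimal.*

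PROOF. (i) A standard normal $\xi$, with density $\varphi$, satisfies $\varphi(t+1)\le P\{|\xi|>t\}\le2e^{-t^2/2}$ for $t>0$. Thus, for a fixed $c>0$,

$$P\left\{Z_n\le c\sqrt{2k\log k/n}\right\}=\left(1-k^{-c^2+o(1)}\right)^k .$$

The limit is $0$ if $c<1$ and $1$ if $c>1$, so that

$$Z_n\sim\sqrt{2k\log k/n}.\tag{3.3.1}$$

Equivalences between positive quantities may be added and multiplied, and (i) follows from Lemma 2.3.

(ii) Set $F_n=u(k_n)+v_n(k_n)$ and let $n$ be large. If $k_n\le m_n$, then $F_n\ge u(k_n)\ge u(m_n)$. Otherwise $F_n\ge w_n(k_n)\ge w_n(m_n)$. Hence

$$F_n\ge\min\{u(m_n),w_n(m_n)\}\ge(1-o(1))c_n.\tag{3.3.2}$$

With $\delta_n=|F_n-c_n|+c_n/n$, this and (i) give $C(n,k_n^*)+\delta_n\sim F_n\sim C(n,k_n)$. $\square$

3.4 THEOREM [Fabian (1988), Theorem 3.6]. *Consider $A(R,M)$ under Assumption* 3.1. *Let $k_n^*=\alpha_n^*\log n$, where $\alpha_n^*\to1/(2\log R)$ and, eventually, $\alpha_n^*\ge1/(2\log R)$. Then $\langle k_n^*\rangle$ is optimal and*

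$$C(n,k_n^*)\sim c_n=\frac{2}{\pi\sqrt{\log R}}(\log\log n)^{3/2}\sqrt{\frac{\log n}{n}}.\tag{3.4.1}$$

PROOF. If $t_n\sim L/(2\log R)$, then $v_n(t_n)\sim c_n$. Since $R^{-k_n^*}\le n^{-1/2}$ eventually, $u(k_n^*)=O(n^{-1/2}\log L)=o(c_n)$. Lemma 3.3(i) gives (3.4.1).

Take $w_n=v_n$ and define $m_n$ by $R^{-m_n}=Ln^{-1/2}$. Then $u(m_n)/c_n\to\infty$. Also $m_n\sim L/(2\log R)$, so that $w_n(m_n)\sim c_n$. Lemma 3.3(ii) applies. $\square$

3.5 THEOREM [Fabian (1988), Theorem 3.7]. *Consider $B^{(r)}(M)$ under Assumption* 3.1, *and set $p=2r+1$ and $\kappa_n=(n/\log n)^{1/p}$.*

(i) *If $k_n=\alpha_n\kappa_n$ and $\log\alpha_n/\log n\to0$, then*

$$C(n,k_n)\sim\frac{2\log n}{\pi p}\left[\left(\frac\pi4\right)^rM\alpha_n^{-r}+\sqrt{\frac{2\alpha_n}{p}}\right]\left(\frac{\log n}{n}\right)^{r/p}.\tag{3.5.1}$$

(ii) *If $k_n^*=\alpha_n^*\kappa_n$ and $\alpha_n^*\to[2r^2p(\pi/4)^{2r}M^2]^{1/p}$, then $\langle k_n^*\rangle$ is optimal and*

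$$C(n,k_n^*)\sim c_n=\frac2\pi\left(\frac{\pi}{8pr^2}\right)^{r/p}M^{1/p}(\log n)\left(\frac{\log n}{n}\right)^{r/p}.\tag{3.5.2}$$

PROOF. Let $t_n=\alpha_n\kappa_n$ be real numbers with $\log\alpha_n=o(L)$. Then $\log t_n\sim L/p$ and, since $\kappa_nL/n=\kappa_n^{-2r}$,

$$u(t_n)\sim\frac{2L}{\pi p}\,b\alpha_n^{-r}\kappa_n^{-r},\qquad v_n(t_n)\sim\frac{2L}{\pi p}\sqrt{\frac{2\alpha_n}{p}}\;\kappa_n^{-r}.\tag{3.5.3}$$

Lemma 3.3(i) gives (3.5.1).

Apply the inequality between the arithmetic and geometric means to $u(t)$ and $2r$ copies of $v_n(t)/(2r)$:

$$u(t)+v_n(t)\ge p\left[u(t)\left(\frac{v_n(t)}{2r}\right)^{2r}\right]^{1/p}=\frac{2p}{\pi}\,b^{1/p}(\log t)\left(\frac{\log t}{2r^2n}\right)^{r/p}.\tag{3.5.4}$$

Call the right-hand side $w_n(t)$. It is increasing, and $w_n(t_n)\sim c_n$ whenever $\log t_n\sim L/p$.

At $t=k_n^*$, (3.5.3) gives $v_n/u\sim[2(\alpha_n^*)^p/(pb^2)]^{1/2}\to2r$. The $p$ numbers averaged in (3.5.4) are then asymptotically equal, and so are the two sides. This proves (3.5.2).

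Take $m_n=\kappa_n/L$. Then $w_n(m_n)\sim c_n$, and $u(m_n)/c_n\to\infty$ by (3.5.3). Lemma 3.3(ii) applies. $\square$

3.6 REMARK. The proof of the main theorem is now complete. It also fills a small gap. The last step of the original proof of Theorem 3.7 uses (3.5.1) for all $k_n\le\kappa_n\log\log n$, although orders such as $\lfloor\log n\rfloor$ violate its hypothesis. Inequality (3.3.2) covers these orders along with the others.

**4. Piecewise polynomial estimates.** Fix an integer $s>r$, divide $[0,1]$ into $q_n$ equal intervals, and interpolate on each at its own $s$ expanded Chebyshev points. There are $k=(s-1)q_n+1$ points in all. Let the errors at these points be as in Assumption 3.1, and call the estimate $\tilde Y_n$.

4.1 THEOREM [Fabian (1988), Theorem 5.4]. *Let $k=\alpha_n\kappa_n$ with $\log\alpha_n/\log n\to0$. There are random variables $W_n$ such that $\|\tilde Y_n-f\|\le W_n$ for all $f$ in $B^{(r)}(M)$ and*

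$$W_n\sim\left[(1+\Lambda_s)\left(\frac\pi4\right)^rM\frac{(s-r)!}{s!}\left(\frac{s-1}{\alpha_n}\right)^r+\Lambda_s\sqrt{\frac{2\alpha_n}{p}}\right]\left(\frac{\log n}{n}\right)^{r/p}.$$

PROOF. Each piece of $f$, rescaled to $[0,1]$, is in $B^{(r)}(Mq_n^{-r})$. By Section 2.2 we may take $W_n=(1+\Lambda_s)D_sq_n^{-r}+\Lambda_sZ_n$. Now use (3.3.1), $\log k\sim L/p$ and $q_n\sim\alpha_n\kappa_n/(s-1)$. $\square$

**5. The actual error.** Formula (2.3.2) also shows that, asymptotically, interpolation does not magnify the normal errors. The method goes back to the work of Salem and Zygmund (1954) on random trigonometric polynomials; Halász (1973) found the sharp constant when the coefficients are random signs. We use Bernstein's inequality: a trigonometric polynomial $T$ of degree at most $k$ satisfies $\max|T'|\le k\max|T|$ [Zygmund (1959), Chapter X].

5.1 THEOREM. *Under Assumption* 3.1, $\|Y_n-f_k\|\sim Z_n$. *If also $f\in A(R,M)$ and $k=k_n^*$ is as in Theorem* 3.4, *then*

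$$\|Y_n-f\|\sim\sqrt{\frac{\log n\,\log\log n}{n\log R}}.\tag{5.1.1}$$

PROOF. Set $T=\sqrt{n/k}\,\sum_j\varepsilon_{nj}l_j$ and $S=\max_{[0,\pi]}|T|$. Then $Z_n\le\|Y_n-f_k\|\le S\sqrt{k/n}$.

For a fixed $\theta$, the function $G(y)=k^{-1}(1+2\sum_{m=1}^{k-1}\cos m\theta\cos my)$ has order $k$ in $\cos y$, and $G(\theta_j)=l_j(\theta)$ by (2.3.2). Since $G$ equals its own interpolant,

$$\operatorname{Var}T(\theta)=\sum_jl_j(\theta)^2=G(\theta)=1+K(2\theta)-\frac{\cos^2k\theta}{k}.$$

Fix an integer $N\ge2$ and let $S_N$ be the maximum of $|T|$ over the points $i\pi/(Nk)$, $0\le i\le Nk$. By (2.3.1), the variance is at most $1+1/N$ if $\min\{i,Nk-i\}\ge N^2$. At the remaining points, at most $2N^2$ in number, it is at most $2$. Hence

$$P\left\{S_N>(1+1/N)\sqrt{2\log k}\right\}\le2(Nk+1)k^{-1-1/N}+4N^2k^{-1/2}\to0 .$$

Bernstein's inequality gives $S\le S_N+\pi S/(2N)$. Since $N$ is arbitrary, the first assertion follows from (3.3.1).

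For $k=k_n^*$, $Z_n$ is equivalent to the right-hand side of (5.1.1). The term $\|f_k-f\|\le(1+\Lambda_k)D_k=O(n^{-1/2}\log L)$ is of smaller order. $\square$
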